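# A Divergence-Free Single-Draw Bound and the Strong Freezing of Multilayer Binary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical physics predicts that when a network with $N$ binary weights fits a linear number of random labels, a typical solution is *isolated*: every other solution lies far away in Hamming distance. To our knowledge, this *strong freezing* has been proved only for a single unit. We prove it for tree networks of sign units, with bounded depth and arbitrary widths, and for wide tree networks of ReLU units, at every density at which solutions exist. For fully connected two-layer networks, we prove it for typical well-conditioned solutions at every density, and for typical solutions at low load. We also show that sign trees start to freeze at $\sqrt N$ examples, up to a logarithmic factor. Our tool is a bound on one hypothesis drawn from a posterior distribution. It holds for every architecture and contains no divergence term.

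## 1 Introduction

A basic way to study a neural network is to draw its weights uniformly among those that fit the learning sample. This is the storage problem of statistical physics, and it is also a model of generalization in quantized networks (Buzaglo et al., 2024). For one unit with $\pm1$ weights, Krauth and Mézard (1989) predicted that typical solutions form clusters of subexponential size. Huang and Kabashima (2014) sharpened the prediction: a typical solution is at linear Hamming distance from all the others. For a symmetric variant of the unit, this was proved by Perkins and Xu (2021), under a numerical assumption, and by Abbe et al. (2021). Gong and Li (2026) recently removed the symmetry requirement. The case of one unit is thus settled, and we claim nothing new for it, in statement or in method.

The same picture is expected with hidden layers. The storage problem for committee machines goes back to Barkai et al. (1992) and Engel et al. (1992). Using the replica method, Baldassi et al. (2019) predicted that typical solutions of wide tree committee machines with binary weights are isolated, for both sign and ReLU units. We know of no proof for any of these networks. The usual route compares the problem with a *planted* one, and it requires very precise control of the number of solutions.

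In this paper, we prove these predictions without counting solutions. Our argument has two parts. *(i)* We show that, for a large family of events, the sample behind a posterior draw can be replaced by a fresh sample of examples that the draw classifies correctly (Theorem 1). As a consequence, a prior may be centered at the draw itself. *(ii)* We show that flipping $r$ of the $N$ weights of a multilayer network changes its prediction with probability at least of order $\sqrt{r/N}$, whatever the widths (Theorem 4). The resulting bounds hold for any noisy labels and show that the training error grows at least like the square root of the distance from a typical solution. They remain informative when $N$ is almost quadratic in the sample size.

Section 2 fixes the notation and recalls the existing comparison arguments. Section 3 contains the general bounds, and Section 4 applies them to multilayer networks. Section 5 studies the onset of freezing and the instability that it causes, and Section 6 concludes. Complete proofs are in the Appendix.

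## 2 Setting and basics

### 2.1 General notations

Let $\mathcal D$ be a distribution on $\mathcal Z=\mathcal X\times\{\pm1\}$, and let $\mathcal H$ be a finite set. Each $h\in\mathcal H$ defines a classifier $f_h:\mathcal X\to\{\pm1\}$. The sample $S$ is a multiset of $m$ independent examples from $\mathcal D$. We write $\mathrm{err}_S(h)$ for the number of examples of $S$ that $f_h$ misclassifies, and $V_S=\{h:\mathrm{err}_S(h)=0\}$ for the set of *solutions*. We also set
$$
\mathrm{dis}(h,h')=\mathbb P\big(f_h(x)\ne f_{h'}(x)\big),\qquad 
\mathrm{new}(h,h')=\mathbb P\big(f_h(x)=y\ne f_{h'}(x)\big).
$$
The labels are *$\eta$-noisy* if, given $x$, each label has probability at least $\eta>0$. In this case $\mathrm{new}\ge\eta\,\mathrm{dis}$. *Random labels* correspond to $\eta=1/2$.

When $\mathcal H=\{\pm1\}^N$, we denote the Hamming distance by $d$. A solution is *$R$-isolated* if no other solution lies within distance $R$ of it. With $\eta$-noisy labels and $m\ge N/\eta$, we have $\mathbb E|V_S|\le(2/e)^N$, so we only consider $m\le N/\eta$.

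### 2.2 Change-of-measure bounds

Single-draw, or *disintegrated*, PAC-Bayesian bounds control one hypothesis sampled from a posterior (Blanchard and Fleuret, 2007; Catoni, 2007). Their Rényi form (Viallard et al., 2021) rests on Hölder's inequality. For distributions $Q$ and $P$, an event $E$ and an order $\nu>1$,
$$
Q(E)\le\Big(e^{D_\nu(Q\|P)}\,P(E)\Big)^{\frac{\nu-1}{\nu}},\qquad 
D_\nu(Q\|P)=\tfrac1{\nu-1}\ln\mathbb E_{P}\big[(Q/P)^\nu\big].\tag{1}
$$
For the posterior $Q_S=P(\cdot\mid V_S)$, the divergence equals $\ln(1/P(V_S))$ at every order. With random labels, $\mathbb E\,P(V_S)=2^{-m}$, so the divergence is typically at least of order $m$. We will use (1) only for properties that fail with exponentially small prior probability.

### 2.3 Planted comparisons

In the planted model, one first draws $h\sim P$ and then draws $m$ examples conditioned on being fitted by $h$ (see Achlioptas and Coja-Oghlan, 2008). With random labels, any event $E$ concerning the pair $(h,S)$ satisfies
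$$
\mathbb P_{S,\,h\sim Q_S}\Big(E\ \text{ and }\ P(V_S)\ge2^{-m}e^{-G}\Big)\le e^{G}\,\mathbb P_{\rm planted}(E).\tag{2}
$$
When $m$ is proportional to $N$, the planted solution of a single unit has a neighboring solution with probability $e^{-O(\sqrt N)}$. To deduce isolation from (2), one therefore needs $G=O(\sqrt N)$. This holds for the symmetric unit, but $G$ is expected to be linear in $N$ for the networks studied here.

## 3 Single-draw theorems without divergence

### 3.1 Monotone rules and decreasing events

A *rule* maps each finite multiset $S$, measurably, to a measure $Q_S$ on $V_S$ of total mass at most one. The missing mass is the probability of abstaining. An abstention never counts as a failure, so that
$$
\mathbb P_{S,\,h\sim Q_S}(E)=\mathbb E_S\,Q_S\big(\{h:(h,S)\in E\}\big).
$$
We call the rule *monotone* if
$$
S\subseteq S'\ \text{ and }\ h\in V_{S'}\quad\Longrightarrow\quad Q_{S'}(h)\ge Q_S(h).
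$$
For any prior $P$, the rule $Q_S=P(\cdot\mid V_S)$, which abstains when $P(V_S)=0$, is monotone. So is the rule that returns the first solution in a fixed order, such as the solution closest to a fixed initialization.

A measurable set of samples is *decreasing* if it is closed under deleting examples. For instance, "some hypothesis near $h$, other than $h$, is a solution" defines a decreasing set.

### 3.2 Bounds for monotone rules

#### 3.2.1 A general comparison bound

Let $\Pi_h$ be a Poisson process whose intensity is the restriction of $m\mathcal D$ to $\{(x,y):f_h(x)=y\}$. It is obtained by drawing a $\mathrm{Poisson}(m)$ number of fresh examples and keeping those that $h$ classifies correctly.

**Theorem 1 (Divergence-Free Single-Draw Bound).** *For any distribution $\mathcal D$, any finite $\mathcal H$, any monotone rule and any decreasing sets $(E_h)_{h\in\mathcal H}$, we have*
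$$
\mathbb P_{S\sim\mathcal D^m,\,h\sim Q_S}\big(S\in E_h\big)\ \le\ e\sqrt m\ \max_{h\in\mathcal H}\mathbb P\big(\Pi_h\in E_h\big).
$$

*Proof sketch (see Appendix A).* Making the sample size Poisson costs a factor $e\sqrt m$. Given that $h$ is a solution, the sample then has the law of $\Pi_h$. The weight $Q_S(h)$ increases with the sample, while the indicator of $E_h$ decreases. By the Harris inequality, they are negatively correlated. $\square$

Theorem 1 applies to fewer events than (1) and (2), but it does not involve $P(V_S)$. Its ingredients are classical: see Harris (1960) and the stochastic comparison of point processes by Georgii and Küneth (1997). A correlation inequality was also used by Gong et al. (2026), to show that stable algorithms cannot reliably find isolated perceptron solutions.

#### 3.2.2 A prior centered at the draw

Theorem 1 gives an Occam bound whose prior depends on the drawn hypothesis, although that hypothesis was learned from the whole sample.

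**Corollary 2.** *For any $\mathcal D$, any finite $\mathcal H$, any monotone rule, any weights $\pi_h(h')\ge0$ with $\sum_{h'}\pi_h(h')\le1$ for each $h$, and any $\delta>0$, the following fails with probability at most $\delta$ over $S\sim\mathcal D^m$ and $h\sim Q_S$:*
$$
\forall h'\in\mathcal H,\qquad \frac m2\,\mathrm{new}(h,h')\ \le\ \mathrm{err}_S(h')+\ln\frac1{\pi_h(h')}+\ln\frac{e\sqrt m}{\delta}.
$$

In words, a short modification of the draw can preserve the fit on the sample only if it creates few new errors on the population.

### 3.3 From roughness to freezing

We say that $h\in\{\pm1\}^N$ is *$(\kappa,R)$-rough* if
$$
\mathrm{dis}(h,h')\ge\kappa\sqrt{d(h,h')/N}\qquad\text{whenever }d(h,h')\le R .
$$
This property does not involve the sample. The next theorem compares the resulting loss with the entropy of a Hamming ball, as Perkins and Xu (2021) do in the planted model.

**Theorem 3 (Rough Draws Are Frozen).** *For any $\eta$-noisy distribution, any monotone rule on $\{\pm1\}^N$, any $m\le N/\eta$, any $\kappa\in(0,1]$ and any $R$, let*
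$$
b=\frac{\kappa\eta m}{N},\qquad r^*=\frac{N\,b^2}{\big(100\ln(e/b)\big)^2},\qquad \delta^*=e\sqrt m\,e^{-b\sqrt N/8}.
$$
*The probability that the draw $h$ is $(\kappa,R)$-rough and violates the following is at most $\delta^*$:*
$$
\mathrm{err}_S(h')\ \ge\ \frac b4\sqrt{N\,d(h,h')}\qquad\text{for all }h'\text{ with }d(h,h')\le\min(R,r^*).\tag{3}
$$

## 4 The bounds in action

### 4.1 Specialization to multilayer networks

From now on, the input $x$ is a standard Gaussian vector. We consider the following architectures.

*Sign trees.* The input is split into blocks of size $n$, and each block $x_a$ feeds one unit $\mathrm{sign}\langle w_a,x_a\rangle$ with $w_a\in\{\pm1\}^n$. Above these units is a tree of majority gates, with an odd fan-in $K_l$ at each level $l=2,\dots,L$. There are $N=nK_2\cdots K_L$ weights. Signs on the upper edges can be absorbed into the $w_a$. The case $L=2$ is the tree committee machine.

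*Two-layer networks.* The classifier is the sign of
$$
F=\sum_{a=1}^K v_a\,\sigma(u_a),\qquad u=Wx/\sqrt n ,
$$
with any fixed convention when $F=0$. Each row of $W$ has $n$ entries in $\{\pm1\}$ at fixed positions and is zero elsewhere, so $N=Kn$. The network is a *tree* if the rows have disjoint supports. It is *fully connected* if $W\in\{\pm1\}^{K\times n}$. For *sign units*, $\sigma=\mathrm{sign}$, $K$ is odd and all $v_a=1$. For *ReLU units*, $\sigma(u)=\max(u,0)$ and the $v_a$ are fixed signs that sum to zero.

A fully connected network need not be rough. If two sign units have opposite weights, flipping the same coordinate in both leaves the classifier unchanged. For $\gamma\in(0,1/2]$, we therefore call $W$ *$\gamma$-regular* if
$$
WW^\top\preceq\tfrac n\gamma I\qquad\text{and}\qquad W_{J^c}W_{J^c}^\top\succeq\gamma n\,I\quad\text{for all }|J|\le\gamma n,
$$
where $W_{J^c}$ is $W$ with the columns in $J$ removed.

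**Theorem 4 (Roughness of Multilayer Networks).** *For any $\gamma\in(0,1/2]$, there are $\kappa(\gamma)>0$ and $K_0(\gamma)$ such that the following hold.*

*(i) Every sign tree of depth $L$ is $(5^{-L},N)$-rough.*

*(ii) Every two-layer ReLU tree with $K\ge K_0(1/2)$ is $(\kappa(1/2),N/4)$-rough.*

*(iii) Every $\gamma$-regular fully connected network is $(\kappa(\gamma),\gamma n/200)$-rough, if it has sign units or at least $K_0(\gamma)$ ReLU units.*

The constants do not depend on the widths. Below, ReLU networks are always assumed wide enough for Theorem 4 to apply. Combining Theorems 3 and 4 gives our main result.

**Corollary 5 (Strong Freezing of Trees).** *For any $\eta$ and $L$, there are $c,C>0$ with the following property. Consider a sign tree of depth $L$ or a two-layer ReLU tree, with $N\ge2$, $\eta$-noisy labels and $C\sqrt N\ln N\le m\le N/\eta$. With probability at least $1-e^{-cm/\sqrt N}$ over $S$, all but a fraction $e^{-cm/\sqrt N}$ of the solutions $h$ satisfy*
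$$
\mathrm{err}_S(h')\ \ge\ c\,m\sqrt{\frac{d(h,h')}N}\qquad\text{for all }h'\text{ with }\ d(h,h')\le R_m:=\frac{c\,m^2}{N\ln^2(2+N/m)}.
$$
*In particular, these solutions are $R_m$-isolated.*

For $m=\lfloor\alpha N\rfloor$ with any fixed $\alpha>0$, the radius $R_m$ is linear in $N$. This proves the isolation predicted by Baldassi et al. (2019) throughout the satisfiable phase. It requires no knowledge of the capacity and no relation between $K$ and $n$.

### 4.2 A note about fully connected networks

Exchanging two hidden units with the same output weight moves a fully connected network by at most $2n$. Hence an isolation radius of order $n$ is the best that one can expect.

**Corollary 6 (Strong Freezing of Fully Connected Networks).**

*(a) For any $\gamma$ and $\eta$, Corollary 5 holds for fully connected networks, with "solutions" replaced by "$\gamma$-regular solutions", with radius $\min(R_m,\gamma n/200)$, and with $c,C$ depending on $\gamma$ and $\eta$. The competitors $h'$ need not be regular.*

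*(b) Suppose that the labels are random, that $n\to\infty$, and that one of the following holds:*

- *$C\sqrt N\ln N\le m\le n/\ln^3n$, where the width $K$ may grow;*
- *the units are sign units, $K$ is fixed, and $m=\lfloor\alpha n\rfloor$ for a fixed $\alpha\in(0,\alpha_0(K)]$.*

*Then, with probability $1-o(1)$, solutions exist and a uniformly drawn solution is $\min(R_m,cn)$-isolated. Here $c$ and $C$ are absolute constants, and $\alpha_0(K)>0$.*

Part (b) uses both kinds of single-draw bound. The change of measure (1) shows that the draw is regular, and Theorem 1 shows that it is then isolated. At higher loads, we do not prove that most solutions are regular.

## 5 Toward a sharp picture

Corollary 5 shows that freezing starts far below the capacity. For sign trees, its threshold is optimal up to the logarithm.

**Proposition 7 (No Freezing below $\sqrt N$).** *Consider sign trees of fixed depth with random labels, $N\to\infty$ and $m=o(\sqrt N)$. With probability $1-o(1)$, solutions exist, and a fraction $1-o(1)$ of the $N$ neighbors of a uniformly drawn solution are also solutions.*

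Thus, typical solutions of these networks stop being isolated when the number of weights is about the square of the number of examples.

The growth in (3) also makes the solution set unstable. The next statement is an analogue, for the replacement of a few examples, of the disorder chaos that El Alaoui and Gamarnik (2024) proved for the symmetric unit.

**Corollary 8.** *Under the assumptions of Theorem 3, let $S'$ be obtained from $S$ by redrawing its first $k<b\sqrt N/4$ examples. The probability that the draw $h\sim Q_S$ is $(\kappa,R)$-rough and lies within distance $\min(R,r^*)$ of $V_{S'}$ is at most $\delta^*+(1-\eta)^k$.*

## 6 Conclusion and future works

We have proved strong freezing for tree networks at every density, and for fully connected two-layer networks under the conditions of Corollary 6. The probabilistic part of the argument does not depend on the architecture, so treating a new network only requires a lower bound on its disagreement probabilities.

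Three questions remain open. The first is whether typical solutions of fully connected networks with random labels are regular up to the capacity. The second is the exact isolation radius, since our constants are not sharp. The third is the behavior of multilayer networks at positive temperature, which Theorem 1 does not cover.

---

Appendices A and B prove the general bounds. Appendices C and D prove Theorem 4. Appendix E proves Corollaries 5 and 6, and Appendix F proves Proposition 7.

## Appendix A Proof of Theorem 1 and Corollary 2

We use the Harris inequality for Poisson processes (Last and Penrose, 2017, Theorem 20.4): two bounded measurable functions of a Poisson process that are both nondecreasing under the addition of points have nonnegative covariance.

*Proof of Theorem 1.* Let $\Pi$ be a Poisson process with intensity $m\mathcal D$. Given $|\Pi|=m$, it has the law of $S$. Moreover, $\mathbb P(|\Pi|=m)=e^{-m}m^m/m!\ge1/(e\sqrt m)$. The probability to be bounded is therefore at most
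$$
e\sqrt m\sum_h\mathbb E\big[Q_\Pi(h)\,\mathbf 1\{\Pi\in E_h\}\big].
$$
Fix $h$ and let $p_h=\mathbb P(h\in V_\Pi)$. The restrictions of $\Pi$ to the examples that $h$ classifies correctly and incorrectly are independent. Hence, given $h\in V_\Pi$, the process $\Pi$ has the law of $\Pi_h$. Also, $Q_\Pi(h)=0$ unless $h\in V_\Pi$.

On samples fitted by $h$, the map $S\mapsto Q_S(h)$ is nondecreasing, because the rule is monotone. The map $S\mapsto\mathbf 1\{S\in E_h\}$ is nonincreasing. By the Harris inequality,
$$
\begin{aligned}
\mathbb E\big[Q_\Pi(h)\mathbf 1\{\Pi\in E_h\}\big]
&=p_h\,\mathbb E\big[Q_{\Pi_h}(h)\mathbf 1\{\Pi_h\in E_h\}\big]\\
&\le p_h\,\mathbb E\big[Q_{\Pi_h}(h)\big]\,\mathbb P(\Pi_h\in E_h)
=\mathbb E\big[Q_\Pi(h)\big]\,\mathbb P(\Pi_h\in E_h).
\end{aligned}
$$
We sum over $h$ and use $\sum_hQ_\Pi(h)\le1$. $\square$

*Proof of Corollary 2.* Let $E_h$ be the set of samples for which the inequality fails for some $h'$, with $m$ treated as a fixed parameter. Deleting examples cannot increase $\mathrm{err}_S(h')$, so $E_h$ is decreasing.

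The variable $\mathrm{err}_{\Pi_h}(h')$ is Poisson with mean $M=m\,\mathrm{new}(h,h')$. Hence $\mathbb E\,e^{-\mathrm{err}_{\Pi_h}(h')}=e^{-(1-1/e)M}\le e^{-M/2}$. By Markov's inequality, the bound fails on $\Pi_h$ at $h'$ with probability at most $\pi_h(h')\delta/(e\sqrt m)$. A union bound gives $\mathbb P(\Pi_h\in E_h)\le\delta/(e\sqrt m)$, and Theorem 1 concludes. $\square$

## Appendix B Proof of Theorem 3 and Corollary 8

*Proof of Theorem 3.* For $r=d(h,h')\ge1$, put $\pi_h(h')=2^{-r}/\binom Nr$. Then $\ln(1/\pi_h(h'))\le r\ln(2eN/r)$. Apply Corollary 2 with $\delta=\delta^*$. Outside its failure event, a rough draw satisfies, for $1\le r\le R$,
$$
\mathrm{err}_S(h')\ \ge\ \frac b2\sqrt{rN}-r\ln\frac{2eN}r-\frac b8\sqrt N .
$$
The last term is at most $\frac b8\sqrt{rN}$. The middle term equals $\sqrt{rN}\,\psi(\sqrt{r/N})$, where $\psi(s)=s\ln(2e/s^2)$ is increasing on $(0,1/2]$.

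Let $\ell=\ln(e/b)\ge1$. If $r\le r^*$, then $\sqrt{r/N}\le b/(100\ell)$. Since $\ln\ell\le\ell-1=\ln(1/b)$,
$$
\psi\Big(\frac b{100\ell}\Big)\le\frac b{100\ell}\Big(\ln(2e)+2\ln100+4(\ell-1)\Big)\le\frac{11b}{100}\le\frac b8 .
$$
This proves (3). $\square$

*Proof of Corollary 8.* If (3) holds, every $h'\ne h$ in the ball makes more than $k$ errors on $S$, and hence at least one error on $S'$. The center $h$ fits $k$ fresh examples with probability at most $(1-\eta)^k$. $\square$

## Appendix C Proof of Theorem 4(i)

We first treat one gate.

**Lemma 9.** *Let $K$ be odd and let $\varepsilon$ be uniform on $\{\pm1\}^K$. Obtain $\varepsilon'$ by flipping each $\varepsilon_a$ with probability $p_a$, independently of everything else. Then*
$$
\mathbb P\big(\mathrm{maj}(\varepsilon)\ne\mathrm{maj}(\varepsilon')\big)\ \ge\ \frac15\Big(\frac1K\sum_ap_a^2\Big)^{1/2}.
$$

*Proof.* Condition on the set of flipped coordinates, and suppose that it has size $k\ge1$. Let $A$ be the sum of the $\varepsilon_a$ over this set, and let $B$ be the sum of the others. The two majorities differ exactly on $E=\{|B|<|A|\}$, and
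$$
A\big(\mathrm{sign}(B+A)-\mathrm{sign}(B-A)\big)=2|A|\mathbf 1_E .
$$
By symmetry and Khintchine's inequality,
$$
\mathbb E\big[|A|\mathbf 1_E\big]=\mathbb E\big[A\,\mathrm{sign}(A+B)\big]=\frac kK\,\mathbb E|A+B|\ge\frac k{\sqrt{2K}} .
$$
The Cauchy–Schwarz inequality gives $\mathbb P(E)\ge k^2/(2K\,\mathbb E[A^2\mathbf 1_E])$.

If $k\ge K/2$, we use $\mathbb E A^2=k$ to obtain $\mathbb P(E)\ge k/(2K)\ge\frac15\sqrt{k/K}$.

If $k<K/2$, the interval $(-|A|,|A|)$ contains $|A|$ integers with the parity of $B$. Each has probability at most $(K-k)^{-1/2}\le\sqrt{2/K}$. Since $\mathbb E|A|^3\le\sqrt3\,k^{3/2}$, we get $\mathbb E[A^2\mathbf 1_E]\le\sqrt{6/K}\,k^{3/2}$. Thus $\mathbb P(E)\ge\sqrt{k/K}/(2\sqrt6)\ge\frac15\sqrt{k/K}$.

Finally, let $\xi\in\{0,1\}^K$ indicate the flips. Jensen's inequality gives $\mathbb E\sqrt k=\mathbb E\|\xi\|_2\ge\|p\|_2$. $\square$

Fix two weight vectors. We show by induction on $l$ that a subtree of depth $l$ with $N_l$ weights, of which $r$ differ, changes its output with probability at least $5^{-l}\sqrt{r/N_l}$.

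For $l=1$, this probability is $\frac2\pi\arcsin\sqrt{r/n}\ge\frac15\sqrt{r/n}$. For the induction step, the children of a gate read independent inputs. Negating the input of a child negates its output under both weight vectors, almost surely. The output of the child is therefore uniform and independent of whether it changes. Lemma 9 applies and gives the lower bound
$$
\frac15\Big(\frac1{K_{l+1}}\sum_a5^{-2l}\frac{r_a}{N_l}\Big)^{1/2}=5^{-(l+1)}\sqrt{\frac r{N_{l+1}}},
$$
where $r_a$ counts the differences below child $a$. $\square$

## Appendix D Proof of Theorem 4(ii) and (iii)

We use the following local lower bound.

**Lemma 10.** *For any $M\ge1$, there are $c,K_0>0$ such that the following holds for $K\ge K_0$. Let $Y$ be a sum of at most $K$ independent variables with third absolute central moments at most $M$. Suppose that $|\mathbb EY|\le M\sqrt K$ and $K/M\le\mathrm{Var}\,Y\le MK$. If the summands have log-concave densities, then the density of $Y$ is at least $c/\sqrt K$ on $[-\sqrt K,\sqrt K]$. If they are $\pm1$-valued and even in number, then $\mathbb P(Y=0)\ge c/\sqrt K$.*

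*Proof.* By the Berry–Esseen theorem, the distribution function of $Y$ is within $O_M(K^{-1/2})$ of the Gaussian one with the same mean and variance. For large $K$, each of $[\sqrt K,2\sqrt K]$ and $[-2\sqrt K,-\sqrt K]$ therefore has probability bounded below in terms of $M$. So each contains a point where the density, or the mass, is at least $c/\sqrt K$. In both cases the law of $Y$ is log-concave, hence unimodal, and the bound holds between these two points. $\square$

### D.1 A Gaussian decomposition

Fix $W$ and $W'$ at distance $r\ge1$ in the stated range. For trees, put $\gamma=1/2$. All constants in this appendix depend only on $\gamma$. Let $u,F$ and $u',F'$ correspond to $W$ and $W'$, and set
$$
t=u'-u,\qquad\Delta=F'-F,\qquad s^2=\mathbb E\|t\|^2=4r/n .
$$
Since $s/\sqrt K=2\sqrt{r/N}$, it suffices to prove that $\mathbb P(FF'<0)\ge c\,s/\sqrt K$.

Let $J$ be the set of columns in which $W$ and $W'$ differ, so that $t$ is a linear function of $x_J$. In the fully connected case, let $U=\{1,\dots,K\}$. In the tree case, let $U$ be the set of rows with at most $n/2$ differences; then $|U|\ge K/2$ because $r\le N/4$.

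In both cases $\mathrm{Cov}(u\mid x_J)\succeq\gamma\,\mathrm{diag}(\mathbf 1_U)$. For fully connected networks, this follows from regularity and $|J|\le r\le\gamma n$. We can therefore realize
$$
u=\mu+\sqrt\gamma\,g ,
$$
where $(\mu,t)$ is a centered Gaussian vector, and $g$ is independent of it, standard Gaussian on $U$ and zero elsewhere. Note that $\mathbb E\mu_a^2\le1$ and $\mathbb Et_a^2\le4$.

For $B\ge1$, define
$$
G_B=\{a\in U:|\mu_a|\le B,\ |t_a|\le B\},\qquad q_B=\mathbb P\big(\mathcal N(0,\gamma)>2B\big).
$$
Given $(\mu,t)$, the $u_a$ are independent. For $a\in G_B$, each of the events $u_a>B$ and $u_a<-B$ has conditional probability at least $q_B$. We record three facts.

**(F1)** For $a\in U$, Chebyshev's inequality gives $\mathbb P(a\notin G_B)\le5/B^2$. By Markov's inequality, $\mathbb P(|G_B|<K/4)\le20/B^2$.

**(F2)** For any $\sigma$-field $\mathcal G$, we have $\mathbb P\big(|\mathbb E[F\mid\mathcal G]|>B\sqrt K\big)\le1/(\gamma B^2)$.

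To see this, note that $\mathbb EF=0$ and that $\Sigma=\mathrm{Cov}(u)$ is a correlation matrix with $\|\Sigma\|\le1/\gamma$. By the Hermite expansion, the covariance of $(\sigma(u_a))_a$ is $\sum_{k\ge1}c_k\Sigma^{\circ k}$, with $c_k\ge0$ and $\sum_kc_k\le1$. Schur's inequality gives $\|\Sigma^{\circ k}\|\le\|\Sigma\|$ for these entrywise powers. Hence $\mathbb EF^2\le K/\gamma$, and the claim follows from the inequalities of Jensen and Markov.

**(F3)** In the fully connected case, with $B_0=800$, the event
$$
E_1=\Big\{\|t\|^2\le50s^2,\quad\sum_{a\in G_{B_0}}t_a^2\ge s^2/4\Big\}
$$
has probability at least $1/25$.

Indeed, $\mathbb E\|t\|^4\le3s^4$, so the Paley–Zygmund inequality gives $\mathbb P(\|t\|^2\ge s^2/2)\ge1/12$. By Cauchy–Schwarz and (F1), $\mathbb E\sum_{a\notin G_{B_0}}t_a^2\le\sqrt{15}\,s^2/B_0\le s^2/200$. This sum therefore exceeds $s^2/4$ with probability at most $1/50$. Also $\mathbb P(\|t\|^2>50s^2)\le1/50$, and $1/12-2/50>1/25$.

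### D.2 ReLU units

Write $\Delta=\sum_av_a\delta_a$, where $\delta_a=\sigma(u_a')-\sigma(u_a)$ satisfies $|\delta_a|\le|t_a|$.

**Step 1: there is a constant $\theta\in(0,1/2]$ such that $\mathbb P(|\Delta|\ge\theta s)\ge\theta$.**

For trees, the $\delta_a$ are independent and centered. The identity $z=\sigma(z)-\sigma(-z)$ writes $t_a$ as the difference of two variables distributed as $\delta_a$. Hence $\mathbb E\delta_a^2\ge\mathbb Et_a^2/4$, and so $\mathbb E\Delta^2\ge s^2/4$. Moreover, $\mathbb E\Delta^4\le\sum_a\mathbb Et_a^4+3s^4\le6s^4$. The Paley–Zygmund inequality concludes.

For fully connected networks, condition on $(\mu,t)\in E_1$, which makes the $\delta_a$ independent. For $a\in G_{B_0}$, we have $\delta_a=t_a$ if $u_a>B_0$, and $\delta_a=0$ if $u_a<-B_0$. Thus $\mathrm{Var}\,\delta_a\ge q_{B_0}^2t_a^2$, and $\mathrm{Var}\,\Delta\ge cs^2$. The fourth central moment of $\Delta$ is at most $48\|t\|^4\le Cs^4$. It follows that, conditionally, $\mathbb E\Delta^4\le C(\mathbb E\Delta^2)^2$ and $\mathbb E\Delta^2\ge cs^2$. The Paley–Zygmund inequality and (F3) conclude.

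**Step 2: $F$ has a large density near zero once $\Delta$ is revealed.**

Choose $B$ such that $(20+1/\gamma)/B^2\le\theta/4$, and let $A=\{a\in G_B:u_a>B\}$. Let $\mathcal G$ be generated by $\mu$, $t$, $A$ and $(u_a)_{a\notin A}$. Since $\delta_a=t_a$ for $a\in A$, the variable $\Delta$ is $\mathcal G$-measurable.

Given $(\mu,t)$ with $|G_B|\ge K/4$, Chebyshev's inequality shows that $|A|<q_BK/8$ has probability at most $64/(q_B^2K)$. This is at most $\theta/4$ for large $K$. By (F1) and (F2), the event
$$
E_2=\big\{|A|\ge q_BK/8,\quad|\mathbb E[F\mid\mathcal G]|\le B\sqrt K\big\}
$$
has probability at least $1-\theta/2$.

Given $\mathcal G$, the $u_a$ with $a\in A$ are independent, each with law $\mathcal N(\mu_a,\gamma)$ conditioned to exceed $B$. These laws are log-concave. Since $|\mu_a|\le B$, their variances and third absolute central moments lie between two positive constants. The remaining part of $F$ is a constant, which we absorb into one summand. On $E_2$, Lemma 10 then shows that $F$ has conditional density at least $c/\sqrt K$ on $[-\sqrt K,\sqrt K]$.

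We have $FF'<0$ whenever $F$ lies strictly between $0$ and $-\Delta$. The event $E_2\cap\{|\Delta|\ge\theta s\}$ belongs to $\mathcal G$ and has probability at least $\theta/2$. Since $\theta s\le\sqrt K$, we obtain
$$
\mathbb P(FF'<0)\ge\frac\theta2\cdot\frac{c\,\theta s}{\sqrt K}. \qquad\square
$$

### D.3 Sign units

Here the network is fully connected. Condition on $(\mu,t)\in E_1$. Since $r\le\gamma n/200$, we have $s\le1$ and $\|t\|^2\le\gamma$.

Call unit $a$ *flipped* if $u_a$ and $u_a'$ have opposite signs. These events are conditionally independent, with probabilities $p_a\le|t_a|/\sqrt{2\pi\gamma}<1/2$. For $a\in G_{B_0}$, the density of $u_a$ is bounded below on $[-B_0,B_0]$, so $p_a\ge c|t_a|$. The sum $\Lambda=\sum_ap_a$ therefore satisfies
$$
cs\le\Lambda\le\sqrt K .
$$
Let $k$ be the number of flipped units. Then
$$
\mathbb P(k\text{ is odd})=\frac{1-\prod_a(1-2p_a)}2\ge\frac{1-e^{-2\Lambda}}2\ge\frac25\min(1,\Lambda),
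$$
while $\mathbb P(k>5\sqrt K)\le\Lambda/(5\sqrt K)\le\frac15\min(1,\Lambda)$. Hence
$$
\mathbb P\big(k\text{ is odd and }k\le5\sqrt K\ \big|\ \mu,t\big)\ge cs\qquad\text{on }E_1.\tag{4}
$$

Condition further on a set of flipped units as in (4). Let $T$ be the sum of $\mathrm{sign}(t_a)$ over the flipped units, and let $Y$ be the sum of $\mathrm{sign}(u_a)$ over the others. Then $F=Y-T$ and $F'=Y+T$. Since $T$ is odd, $Y=0$ implies $FF'<0$. The variable $Y$ is a sum of an even number of independent signs.

Conditioning a unit on not being flipped changes the mean of its sign by at most $2p_a$. The conditional mean of $Y$ is therefore within $k+2\Lambda\le7\sqrt K$ of $\mathbb E[F\mid\mu,t]$. For any $B$, an unflipped unit of $G_B$ takes each sign with probability at least $q_B$, because $|u_a|>B$ prevents a flip.

By (F1) and (F2), we can choose $B$ such that
$$
E_3=\big\{|G_B|\ge K/4,\quad|\mathbb E[F\mid\mu,t]|\le B\sqrt K\big\}
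$$
has probability at least $49/50$. On $E_3$, the conditional variance of $Y$ is at least $q_B(K/4-5\sqrt K)$. For $K$ at least some constant $K_1$, Lemma 10 gives $\mathbb P(Y=0)\ge c/\sqrt K$.

For $K<K_1$, we instead choose $B$ such that $E_3=\{|G_B|=K\}$ has probability at least $49/50$, which (F1) allows. Then $\mathbb P(Y=0)\ge q_B^{K_1}$ on $E_3$.

In both cases $\mathbb P(E_1\cap E_3)\ge1/50$. Together with (4), this gives $\mathbb P(FF'<0)\ge cs/\sqrt K$. $\square$

## Appendix E Proof of Corollaries 5 and 6

*Proof of Corollaries 5 and 6(a).* Let $P$ be uniform on all weight vectors for Corollary 5, and uniform on the $\gamma$-regular ones for Corollary 6(a). If there are no regular ones, there is nothing to prove. By Theorem 4, every draw from $P(\cdot\mid V_S)$ is rough.

By Theorem 3, the expected fraction of the relevant solutions that violate (3) is at most $\delta^*$, where the fraction is zero if there are no such solutions. For $C$ large, $\delta^*\le\exp(-\kappa\eta m/(16\sqrt N))$ in the stated range of $m$. By Markov's inequality, the fraction exceeds $\sqrt{\delta^*}$ with probability at most $\sqrt{\delta^*}$. Finally, $R_m\le r^*\le N/4$ for $c$ small. $\square$

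Part (b) needs two lemmas. From now on, $P$ is uniform on $\{\pm1\}^{K\times n}$.

**Lemma 11.** *There are absolute constants $\gamma_0,c_0>0$ such that, if $K\le c_0n$, then $P(W\text{ is not }\gamma_0\text{-regular})\le2e^{-2c_0n}$.*

*Proof.* A $K\times n'$ matrix of independent signs has all its singular values within $C\sqrt K+\tau$ of $\sqrt{n'}$, with probability at least $1-2e^{-c\tau^2}$ (Vershynin, 2012, Theorem 5.39). Take $\tau=\sqrt n/8$ and $c_0\le1/(8C)^2$. For $|J|\le n/4$, the singular values of $W_{J^c}$ then lie in $[\sqrt n/2,\,2\sqrt n]$, except with probability $2e^{-cn/64}$. There are at most $(e/\gamma_0)^{\gamma_0n}$ sets with $|J|\le\gamma_0n$. A union bound concludes when $\gamma_0$ and $c_0$ are small. $\square$

**Lemma 12.** *With random labels, $K\le n$ and $m\le n/\ln^3n$, we have $P(V_S)\ge e^{-Cm\ln n}$ with probability $1-o(1)$.*

*Proof.* Let $X$ be the $m\times n$ matrix with rows $x_i^\top/\sqrt n$. By standard Gaussian bounds, the following hold with probability $1-o(1)$:

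- the singular values of $X$ lie in $[1/2,3/2]$;
- each column of $X$ has squared norm at most $3/\ln^3n$;
- each row satisfies $\sum_j|X_{ij}|^3\le2/\sqrt n$.

For a large constant $C_1$, put
$$
\lambda^2=\frac{C_1\ln n}K,\qquad\beta=\lambda X^\top(XX^\top)^{-1}y .
$$
Then $X\beta=\lambda y$ and $\|\beta\|^2\le4\lambda^2m$. The label vector $y$ is independent of $X$. Hoeffding's inequality and a union bound thus give $\|\beta\|_\infty=O(\lambda/\ln n)\le1/2$ with probability $1-o(1)$.

Let $P'$ be the product law on $\{\pm1\}^{K\times n}$ with $\mathbb EW_{aj}=v_a\beta_j$. Then
$$
D_2(P'\|P)=K\sum_j\ln(1+\beta_j^2)\le4C_1m\ln n .
$$
Fix an example $(x_i,y_i)$. Under $P'$, the variables $v_ay_iu_a$ are independent and identically distributed, with mean $\lambda$ and variance in $[3/16,9/4]$.

For ReLU units, the identity $\sigma(z)-\sigma(-z)=z$ gives $\mathbb E[y_iF]=K\lambda/2$. Changing $W_{aj}$ changes $F$ by at most $2|X_{ij}|$. McDiarmid's inequality then gives $P'(y_iF\le0)\le e^{-K\lambda^2/18}$.

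For sign units, let $p=P'(y_iu_a\le0)$. If $\lambda\le4$, the Berry–Esseen theorem gives $p\le\frac12-c\lambda$, because its error $O(n^{-1/2})$ is $o(\lambda)$. If $\lambda>4$, Hoeffding's inequality gives $p\le e^{-2\lambda^2/9}$. In both cases $p\le1/2$ and $4p(1-p)\le e^{-c'\lambda^2}$. Chernoff's bound yields
$$
P'(y_iF\le0)\le\big(4p(1-p)\big)^{K/2}\le e^{-c'K\lambda^2/2}.
$$

For $C_1$ large, a union bound over the examples gives $P'(V_S)\ge1/2$. By (1) with $\nu=2$, we conclude that $P(V_S)\ge\frac14e^{-4C_1m\ln n}$. $\square$

*Proof of Corollary 6(b).* In both regimes $K=o(n)$. We claim that $P(V_S)\ge e^{-c_0n}$ with probability $1-o(1)$. In the first regime, this follows from Lemma 12.

In the second regime, we use the Gardner formula for one unit at small density (Talagrand, 2011; Bolthausen et al., 2022). It implies that, for any $\epsilon>0$ and all sufficiently small $\alpha>0$, the intersection of $\lfloor\alpha n\rfloor$ independent Gaussian halfspaces through the origin contains at least $2^ne^{-\epsilon n}$ points of $\{\pm1\}^n$ with probability $1-o(1)$. A matrix whose rows each fit the sample is a solution of the network. Taking $\epsilon=c_0/K$ proves the claim.

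On this event, Lemma 11 and (1) with $\nu\to\infty$ give
$$
Q_S(W\text{ is not }\gamma_0\text{-regular})\le2e^{-c_0n}.
$$
Theorems 3 and 4(iii), applied with $\gamma=\gamma_0$ and the uniform prior, complete the proof. $\square$

## Appendix F Proof of Proposition 7

Let $h$ and $h'$ be independent uniform weight vectors, and let $\rho=\mathbb E_x[f_h(x)f_{h'}(x)]$. The variable $\rho$ is symmetric. We first show that its sub-Gaussian norm satisfies
$$
\|\rho\|_{\psi_2}\le C^L/\sqrt N.\tag{5}
$$
For one unit, $|\rho|=\frac2\pi|\arcsin(\langle h,h'\rangle/n)|\le|\langle h,h'\rangle|/n$, which gives (5).

Now consider a gate whose $K$ children have correlations $\rho_1,\dots,\rho_K$. Put
$$
M=\Big|\frac1K\sum_a\rho_a\Big|,\qquad T=\Big(\frac1K\sum_a\rho_a^2\Big)^{1/2}\le1 .
$$
The Fourier expansion of the majority function gives $\rho=\sum_{k\ge1}\omega_ks_k$. Here $\omega_k$ is the Fourier weight at degree $k$, and $s_k$ is the average of $\prod_{a\in I}\rho_a$ over the sets $I$ of size $k$. We have $\sum_k\omega_k=1$, and the total influence satisfies $\sum_kk\omega_k\le\sqrt K$. Also $|s_k|\le T$, since each product is bounded by the average absolute value of its factors.

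On the complex circle $|z|=\tau$, we have
$$
\Big|\prod_a(1+z\rho_a)\Big|\le\exp\big(\tau KM+\tau^2KT^2/2\big).
$$
We may assume $T>0$. Apply Cauchy's estimate with $\tau=\min\big(k/(KM),\sqrt{k/K}/T\big)$, and use $\binom Kk\ge(K/k)^k$. This gives
$$
|s_k|\le\Big(5\max\big(M,\,T\sqrt{k/K}\big)\Big)^k .
$$
For $k\le K/100$, we deduce $|s_k|\le5M+5T/\sqrt K$, using $|s_k|\le1$ and $\sqrt k\le2^{k-1}$. The degrees $k>K/100$ have total weight at most $100/\sqrt K$. Therefore
$$
|\rho|\le5M+105\,T/\sqrt K .
$$
The $\rho_a$ are independent, identically distributed and centered. Hence $\|M\|_{\psi_2}\le C\|\rho_1\|_{\psi_2}/\sqrt K$, and Jensen's inequality gives $\|T\|_{\psi_2}\le\|\rho_1\|_{\psi_2}$. Induction on the depth proves (5).

Let $P$ be uniform. With random labels, $\mathbb E\,P(V_S)=2^{-m}$, and (5) yields
$$
4^m\,\mathbb E\,P(V_S)^2=\mathbb E(1+\rho)^m\le\mathbb E\,e^{m\rho}\le e^{O_L(m^2/N)}=1+o(1).
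$$
By Chebyshev's inequality, $P(V_S)\ge2^{-m-1}$ with probability $1-o(1)$.

Flipping one weight changes its unit with probability at most $n^{-1/2}$. Each gate above it transmits the change with probability at most $K_l^{-1/2}$, independently. The prediction thus changes with probability at most $N^{-1/2}$.

In the planted model, a uniformly chosen neighbor of the planted solution therefore fails to be a solution with probability at most $m/\sqrt N$. Apply (2) with $G=\ln2$ to each neighbor, and average. The corresponding probability for a uniformly drawn solution is at most $2m/\sqrt N+o(1)=o(1)$. Markov's inequality concludes. $\square$
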